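# Treewidth Limits of Elementary Estimators for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate a closed-form backward map can be for Ising models. We call a map closed-form if it is built from the pairwise moments by entrywise functions and sums over at most $k$ reusable indices, without naming particular variables. Three indices cover every composition of thresholding, matrix multiplication and inversion. For fixed $k\ge2$, large dimension $p$, fields at most 1 and $\ell_1$-width at most $\beta$, the least worst-case entrywise bias at the exact moments is of order $\min\{\beta^{\tau_k-1},\beta\}$. Here $\tau_k$ is the least number of edges in a graph of treewidth at least $k$. At weak coupling this gives $\beta^2$, $\beta^5$ and $\beta^9$ for $k=2,3,4$; without fields, the order for $k=3$ is $\beta^7$. For small $\beta$, a thresholded estimator attains these orders with an additional error $O(\sqrt{\log p/n})$. For $\beta$ above an absolute constant, we construct models of degree at most 24, with all couplings of order $\beta$, in which every formula with at most $cp/\log p$ indices gives an edge and a non-edge the same value. The lower bounds use no complexity assumption and allow formulas of any length.

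## 1 Introduction

The Ising model is the basic Markov random field for binary data, and estimating its graph is a standard problem in high-dimensional statistics. When degrees and interactions are bounded and no edge is too weak, the graph on $p$ variables can be recovered from $O(\log p)$ samples [3, 4, 5]. These methods are iterative. They also read more than the pairwise sufficient statistics, although moments of order proportional to the $\ell_1$-width suffice at fixed accuracy [6].

Yang, Lozano and Ravikumar [1] proposed a much simpler scheme: apply a closed-form *proxy backward map* to the empirical moments, and soft-threshold the result. For Gaussian models with approximately sparse covariance, this matches the rates of the regularized likelihood. For discrete models, their bound contains a term $\epsilon$, the error of the proxy at the exact moments, which does not decrease with the sample size. Statistical physics offers many other proxies, including the mean-field and TAP formulas [7], the small-correlation expansion [8], and the Bethe and tree-reweighted linear-response formulas [9, 10]. Each is an approximation.

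Existing negative results do not say how far this list can be improved. Bento and Montanari [11] showed that particular algorithms fail. Geiger, Meek and Sturmfels [12] showed that the MLE of the binary four-cycle need not be expressible in radicals, which does not limit approximation. Montanari [13] and Bresler, Gamarnik and Shah [14] proved that accurate evaluation of the backward map is computationally hard. Their results cover all efficient algorithms, but they are conditional and need strong interactions.

This paper therefore asks: *"What is the smallest bias that any closed-form proxy can have?"* We formalize closed forms by counting summation indices, and answer the question up to constants for every fixed number of indices. We know of no earlier lower bound on the bias of this class.

The main idea is to hide an interaction behind a parity constraint. We use the graphs of Cai, Fürer and Immerman [16] to transmit a dependence between two groups of variables, and then add direct couplings that cancel its effect on their covariances. A formula with too few indices cannot determine which pairs received those couplings. We state this as a general criterion and apply it to weak and to strong couplings. At weak coupling, the hidden interaction has the same order as the first term of the inverse series that needs more than $k$ indices. Truncating the series just before that term gives a matching estimator.

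## 2 Background and Problem Setup

We consider distributions on $\{\pm1\}^p$ of the form
$$\mathbb P(x)\propto\exp\Big\{\sum_i h_ix_i+\sum_{i<j}\theta_{ij}x_ix_j\Big\},$$
where $\theta$ is symmetric with zero diagonal. Write $\|\cdot\|_\infty$ for the entrywise norm, taken off the diagonal for matrices. The *width* of $\theta$ is $|||\theta|||=\max_i\sum_j|\theta_{ij}|$. Let $\mathcal P_p(\beta)$ be the class with $\|h\|_\infty\le1$ and $|||\theta|||\le\beta$, and let $\mathcal P^0_p(\beta)$ be its subclass with $h=0$.

We record the moments as $\mu=(m,C)$, where $m_i=\mathbb EX_i$, $C_{ij}=\operatorname{Cov}(X_i,X_j)$ for $i\ne j$, and $C_{ii}=0$. Put $\nu_i=1-m_i^2$. The moments determine $(h,\theta)$ uniquely, through the gradient of the conjugate of the log-partition function [2]. We denote the coupling part of this backward map by $\Theta(m,C)$. Empirical moments from $n$ independent samples are $\widehat\mu=(\widehat m,\widehat C)$, and $S_\lambda$ is entrywise soft-thresholding.

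### 2.1 Closed-form Backward Maps

We use the tensor language of Geerts and Reutter [15]. Fix $k\ge2$ index symbols, each ranging over $[p]$. A *$k$-index formula* is obtained by finitely many uses of the following rules.

1. For index symbols $i,j$, the expressions $m_i$, $C_{ij}$ and $\mathbb 1[i=j]$ are formulas.
2. Any real function of finitely many formulas is a formula.
3. The sum of a formula over one index is a formula. That index may then be reused.

A *$k$-index map* $\mathcal B$ is a formula with two free indices. Its length and its functions are unrestricted, and may depend on $p$, $n$ and $\beta$.

**Two indices.** With a common edge weight $\rho$, the discrete proxy of [1] estimates $\theta_{ij}$ by $\rho/4$ times the log odds ratio of $(X_i,X_j)$. This is a function of $(m_i,m_j,C_{ij})$, and hence a 2-index map.

**Three indices.** Matrix multiplication uses three indices. So do inversion and spectral functions of a symmetric matrix $M$, since each is a polynomial in $M$ whose coefficients are functions of $\operatorname{tr}M,\dots,\operatorname{tr}M^p$. Thus 3-index maps include the Gaussian proxy of [1], the formulas of [7, 9], the resummed formulas of [8], and that of [10] with a common weight.

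**Bias.** We study
$$\epsilon_k(p,\beta)=\inf_{k\text{-index }\mathcal B}\ \sup_{(h,\theta)\in\mathcal P_p(\beta)}\|\mathcal B(\mu)-\theta\|_\infty ,$$
and the analogous quantity $\epsilon_k^0(p,\beta)$ for $\mathcal P^0_p(\beta)$. A coupling $\theta_{ij}$ is a signed average of four overcomplete parameters. Lower bounds on this bias therefore apply to the constant $\epsilon$ in condition (C-LogPartition) of [1].

**Exponents.** All multigraphs below are loopless, and a multigraph is *even* if all its degrees are even. Let $\tau_k$ be the least number of edges in a multigraph of treewidth at least $k$. Let $\tau_k^0$ be the same minimum over even multigraphs. Both grow linearly in $k$.

## 3 Limits of Closed-form Estimators for Graphical Models

Our examples are built over an auxiliary multigraph $H=(V,E)$ with a marked edge $e_0=u_0v_0$. Let $E(v)$ be the set of edges at $v$, and define the multiplicative groups
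$$F_v=\Big\{a\in\{\pm1\}^{E(v)}:\prod_ea_e=1\Big\},\qquad \Gamma=\prod_{v\in V}F_v .$$
For $g\in\Gamma$, put $\partial g=\{e=uv:g_{u,e}\ne g_{v,e}\}$.

Partition the variables into sets $I_v$, $v\in V$, each with an action of $F_v$. Then $\Gamma$ permutes $[p]$. For the two *terminals* $v\in\{u_0,v_0\}$, we require $I_v$ to be a copy of $F_v$, acted on by multiplication. Define
$$W=\sum_aa_{e_0}X_{u_0,a},\qquad W'=\sum_bb_{e_0}X_{v_0,b},\qquad Q=\sum_{a_{e_0}=b_{e_0}}X_{u_0,a}X_{v_0,b}.$$

### 3.1 A Criterion for Indistinguishable Pairs

We use three conditions.

**(C-Base)** $H$ has treewidth at least $k$. The graph $H-U$ is nonempty and connected whenever $|U|\le2$. The only edge joining $u_0$ to $v_0$ is $e_0$.

**(C-Gauge)** The Ising model is invariant under every $g\in\Gamma$ with $\partial g=\emptyset$.

**(C-Cancel)** $\mathbb E[WW']=0$.

**Theorem 1.** *Let $k\ge2$, and suppose that* (C-Base), (C-Gauge) *and* (C-Cancel) *hold. Then for every $k$-index map $\mathcal B$, the matrix $\mathcal B(\mu)$ is constant on $I_{u_0}\times I_{v_0}$.*

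**Remarks.** In both applications, the direct interaction between $I_{u_0}$ and $I_{v_0}$ is $sQ$ with $s\neq0$. Half of these pairs are edges with coupling $s$, and half are non-edges. We then say that the model has a *$k$-index tie*. Every $k$-index map has bias at least $|s|/2$ on it.

A tie passes to limits of formulas. For $k\ge3$, it therefore also holds for the graphical lasso and the nodewise linear Lasso applied to the exact covariance, since ADMM and proximal gradient steps are 3-index formulas.

If $\mathcal B$ is $\Lambda$-Lipschitz in the entrywise norm on a set containing $\mu$ and $\widehat\mu$, then for every $\lambda$,
$$\|S_\lambda(\mathcal B(\widehat\mu))-\theta\|_\infty\ge |s|/2-\Lambda\|\widehat\mu-\mu\|_\infty .$$
Indeed, $S_\lambda\circ\mathcal B$ is again a $\Lambda$-Lipschitz $k$-index map. We make no claim about discontinuous formulas applied to noisy moments, or about procedures that break the symmetry between variables.

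The proof adapts the argument of [16], in the treewidth form of Dawar and Richerby [17]. The additional task is to obtain the required symmetry in the exact moments of a model whose couplings lack it.

## 4 Closed-form Estimators for Weakly Coupled Ising Models

Taking $H$ with as few edges as possible gives an obstruction at arbitrarily high temperature.

**Corollary 1.** *For every $k\ge2$ there are $c_k>0$ and $p_k$ with the following property. For $0<\beta\le1$ and $p\ge p_k$, some model in $\mathcal P_p(\beta)$ has a $k$-index tie, has degree less than $p_k$, and has all nonzero couplings at least $c_k\beta^{\tau_k-1}$ in absolute value. The same holds in $\mathcal P_p^0(\beta)$ with $\tau_k^0$ in place of $\tau_k$. For $k=3$, one can take $p_3=16$ in the first case and $p_3=32$ in the second.*

These examples are highly symmetric. For analytic formulas, however, they force an error on almost every model.

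**Proposition 1.** *Let $p\ge p_k$, and let $\mathcal B$ be a $k$-index map that is real-analytic near $\{(m,0):\|m\|_\infty\le\tanh1\}$. For Lebesgue-almost every field $h\in(-1,1)^p$ and coupling matrix $J$, the error of $\mathcal B$ at the model $(h,tJ)$ is $\Omega(t^{\tau_k-1})$ as $t\downarrow0$.*

To match the lower bound, expand $\Theta=\sum_{r\ge1}\Theta_r$ around $C=0$, with $\Theta_r$ homogeneous of degree $r$ in $C$. With $Y_{ij}=C_{ij}/(\nu_i\nu_j)$, the first terms are [8]
$$[\Theta_1]_{ij}=Y_{ij},\qquad [\Theta_2]_{ij}=-2m_im_jY_{ij}^2-\sum_lY_{il}\nu_lY_{lj}.$$

**Truncated-series estimation:**
$$\widehat\theta=S_{\lambda_n}\Big(\mathcal B_k\big(\widehat m,S_{3\delta}(\widehat C)\big)\Big),\qquad \mathcal B_k=\sum_{r=1}^{\tau_k-2}\Theta_r,\qquad \delta=\sqrt{\frac{8\log p}{n}}.\tag{1}$$
Without fields, we use $\mathcal B_k^0(m,C)=\sum_{r\le\tau_k^0-2}\Theta_r(0,C)$ instead.

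**Comparison with related work.** The series is due to Sessak and Monasson [8]. They computed it to third order, and by numerical fitting to seventh order at zero magnetization. Our results show that, at zero magnetization, the seventh order is the first that three indices cannot express. The two thresholding steps in (1) follow the Gaussian estimator of [1]. Haah, Kothari and Tang [20] invert a high-temperature series iteratively when the candidate interactions form a known graph of bounded degree. The connection between treewidth and sums over graph patterns is classical [18], and Roberson [19] studies such sums on Cai–Fürer–Immerman graphs.

### 4.1 Convergence Rates for the Truncated Series

The following guarantee needs no knowledge of the graph and no bound on its degree.

**Theorem 2.** *There are an absolute constant $\beta_0>0$ and constants $K_k$ such that the following holds for $k\ge2$, $p\ge2$, $\beta\le\beta_0$ and every model in $\mathcal P_p(\beta)$.*

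*(A) $\mathcal B_k$ is a $k$-index map, computable in $O_k(p^k)$ arithmetic operations, and $\|\mathcal B_k(\mu)-\theta\|_\infty\le K_k\beta^{\tau_k-1}$. The map $\mathcal B_3$ uses a constant number of matrix products and entrywise operations.*

*(B) Let $n\ge3200\log p$ and $\lambda_n=K_k\big(\beta^{\tau_k-1}+\sqrt{\log p/n}\big)$. If the model has $q$ edges, then with probability at least $1-2/p^2$,*
$$\|\widehat\theta-\theta\|_\infty\le2\lambda_n,\qquad\|\widehat\theta-\theta\|_2\le2\sqrt q\,\lambda_n,\qquad\|\widehat\theta-\theta\|_1\le2q\lambda_n,$$
*with norms taken over pairs $i<j$. On the same event, $\widehat\theta$ has no false edges and contains every edge with $|\theta_{ij}|>2\lambda_n$.*

*The same statements hold on $\mathcal P_p^0(\beta)$ for $\mathcal B_k^0$ and $\tau_k^0$.*

## 5 Closed-form Estimators for Strongly Coupled Ising Models

At weak coupling, using more indices raises the order of accuracy. At strong coupling, even a nearly linear number of indices improves on the zero map by at most a constant factor.

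**Corollary 2.** *There are absolute constants $c,\beta_1,p_1>0$ with the following property. For $\beta\ge\beta_1$ and $p\ge p_1$, some model in $\mathcal P_p^0(\beta)$ has degree at most 24, has all nonzero couplings at least $c\beta$ in absolute value, and has a $k$-index tie for every $2\le k\le cp/\log p$.*

The construction stores each parity bit in the phase of an expander, in the spirit of the phase gadgets of Sly [22]. This lets the hidden dependence survive at a temperature independent of $p$. For fixed $\beta$, the same models can be learned in polynomial time from $O(\log p)$ full samples [4, 5].

### 5.1 The Optimal Bias

Combining the two regimes answers our question.

**Corollary 3.** *For each fixed $k\ge2$, all $p$ above a threshold depending only on $k$, and all $\beta>0$,*
$$\epsilon_k(p,\beta)\asymp\min\{\beta^{\tau_k-1},\beta\},\qquad\epsilon^0_k(p,\beta)\asymp\min\{\beta^{\tau^0_k-1},\beta\},$$
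*with constants depending only on $k$.*

Table 1: Order of the optimal bias for $\beta\le1$.

| Indices | With fields | Extremal graph | Without fields | Extremal even multigraph |
|---|---|---|---|---|
| 2 | $\beta^2$ | triangle | $\beta^2$ | triangle |
| 3 | $\beta^5$ | $K_4$ | $\beta^7$ | $K_4$ with a perfect matching doubled |
| 4 | $\beta^9$ | $K_5$ | $\beta^9$ | $K_5$ |

With $\rho=1$, the discrete proxy of [1] equals $\Theta_1+O(\beta^2)$ entrywise. As $\beta\to0$, it is therefore optimal in order among 2-index maps. Matrix algebra improves on it by exactly three powers of $\beta$, or by five without fields.

# Appendix

## A Proof of Theorem 1

We have $\partial(gg')=\partial g\,\triangle\,\partial g'$. Also, $|\partial g|$ is even, because $\prod_v\prod_eg_{v,e}=1$. For $R\subseteq V$, let $E(R)$ be the set of edges with an end in $R$. We use the following fact repeatedly.

> $(*)$ If $R$ induces a connected subgraph, then every subset of $E(R)$ of even size equals $\partial g$ for some $g$ that is trivial outside $R$.

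Indeed, flipping two coordinates $e,f$ at a vertex of $R$ gives $\partial g=\{e,f\}$. By connectivity, these pairs generate all subsets of even size.

**The terminal block of $C$.** Suppose $g_{u_0}$ and $g_{v_0}$ agree at $e_0$. By $(*)$ with $R=V\setminus\{u_0,v_0\}$, they extend to an element with $\partial g=\emptyset$. Both terminals have degree at least two by (C-Base), so the coordinate $e_0$ takes each sign equally often on $F_{u_0}$ and on $F_{v_0}$. By (C-Gauge), $m$ is constant on each terminal set, and
$$\mathbb E[X_{u_0,a}X_{v_0,b}]=\alpha+\alpha'a_{e_0}b_{e_0}$$
for some $\alpha,\alpha'$. Then $\mathbb E[WW']=\alpha'|F_{u_0}||F_{v_0}|$, so (C-Cancel) gives $\alpha'=0$. Hence $C$ is constant on $I_{u_0}\times I_{v_0}$.

**An invariant.** Seymour and Thomas [23] proved that a graph of treewidth at least $k$ has a *haven*: a choice of a component $R(U)$ of $H-U$ for every $|U|\le k$, such that $U\subseteq U'$ implies $R(U')\subseteq R(U)$. Put
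$$\Gamma(U)=\{g:\partial g\subseteq E(R(U))\cup\{e_0\}\}.$$
These groups decrease as $U$ grows. For a tuple $x$ of variables, let $U_x$ be the set of $v$ for which $I_v$ contains an entry of $x$. We prove by induction that every formula $T$, evaluated at $\mu$, satisfies
$$T(gx)=T(x)\quad\text{for all assignments $x$ of its free indices and all }g\in\Gamma(U_x).\tag{2}$$

*Rule 1.* Equality of indices is preserved by any permutation. For $m_i$ and $C_{ij}$, the set $U=U_x$ has at most two elements, so $R(U)=V\setminus U$. The case $U=\{u_0,v_0\}$ was settled above. Otherwise $e_0\in E(R(U))$, and $(*)$ gives $g'$ trivial on $U$ with $\partial g'=\partial g$. Then $gg'$ is a symmetry of the model, and $gg'x=gx$.

*Rule 2.* This follows from the monotonicity of $\Gamma(U)$.

*Rule 3.* We may assume that the summed index is free in $T$, so $x$ has at most $k-1$ entries. Let $U=U_x$ and $g\in\Gamma(U)$. Fix $z\in V$, put $U'=U\cup\{z\}$, and choose an edge $f\in E(R(U'))\subseteq E(R(U))$.

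Let $D=\partial g\cap E(R(U))$. One of $D$ and $D\triangle\{f\}$ has even size, and so equals $\partial g'$ for some $g'$ trivial outside $R(U)$. The element $g''=gg'$ satisfies $g''x=gx$ and $\partial g''\subseteq\{e_0,f\}$. In particular $g''\in\Gamma(U')$. Since $g''$ permutes $I_z$,
$$\sum_{y\in I_z}T(gx,y)=\sum_{y\in I_z}T(g''x,g''y)=\sum_{y\in I_z}T(x,y).$$
Summing over $z$ proves (2).

Finally, every edge other than $e_0$ meets $V\setminus\{u_0,v_0\}$. Thus $\Gamma(\{u_0,v_0\})=\Gamma$, and this group is transitive on $I_{u_0}\times I_{v_0}$. ∎

## B Useful Lemmas

We use the following fact about random regular graphs [25, 26]. There is an absolute $\eta\in(0,1]$ such that, for every large $N$, some simple, 3-connected, 4-regular graph on $N$ vertices has at least $\eta|A|$ edges leaving each set $A$ with $|A|\le N/2$. Call such a graph an *expander*.

An expander with $N>5k/\eta$ has treewidth at least $k$. Otherwise, deleting at most $k$ vertices would leave components of size at most $N/2$, which forces $\eta(N-k)\le4k$.

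**Lemma 1.** *Let $k\ge2$. A multigraph without isolated vertices that attains $\tau_k$ or $\tau_k^0$ satisfies* (C-Base) *for some $e_0$. Moreover,*
$$(\tau_2,\tau_3,\tau_4)=(3,6,10),\qquad(\tau^0_2,\tau^0_3,\tau^0_4)=(3,8,10),\qquad k\le\tau_k\le\tau_k^0=O(k).$$

*Proof.* Such an $H$ has at least three vertices. Suppose that a smallest separating set $U$ has $|U|\le2$. Split $H$ into edge-disjoint parts $H_1,H_2$ that meet in $U$ and each contain another vertex.

If $|U|\le1$, one part has treewidth at least $k$. It has fewer edges, and it is even if $H$ is even. This contradicts minimality.

If $U=\{u,v\}$, we may assume that $H_1+uv$ has treewidth at least $k$, and that all $uv$ edges lie in $H_1$. Both $u$ and $v$ have edges in $H_2$, so $H_1+uv$ has fewer edges than $H$. This settles the case of $\tau_k$. If $H$ is even, the degrees of $u$ and $v$ in $H_2$ have equal parity. When they are odd, $H_1+uv$ is even. When they are even, $H_2$ has at least four edges, and we add two copies of $uv$ to $H_1$ instead. Each case contradicts minimality.

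If every adjacent pair had multiplicity at least two, we could delete one copy of each edge along a cycle of the underlying simple graph. This would preserve treewidth and evenness. Hence a suitable $e_0$ exists.

Treewidth at least 2 requires a cycle of length at least three. Treewidth at least 3 requires a subdivision of $K_4$, and in an even multigraph its four odd vertices require at least two further edges. Treewidth at least 4 requires one of four minors, which have 10, 12, 12 and 15 edges [24]. The graphs in Table 1 attain these bounds. Finally, $H$ is connected with at least $k+1$ vertices, so $\tau_k\ge k$, and expanders give $\tau_k^0=O(k)$. ∎

For a complex vector $z$ and a complex symmetric matrix $\theta$ with zero diagonal, let $\|(z,\theta)\|_*=\max_i\big(|z_i|+\sum_j|\theta_{ij}|\big)$. The next lemma is a zero-freeness argument of a standard kind; see [21].

**Lemma 2.** *Let $\pi$ be a product distribution on $\{\pm1\}^p$, and let $\|(z,\theta)\|_*\le1/2$. Then $Z=\mathbb E_\pi\exp\{z\cdot X+\sum_{i<j}\theta_{ij}X_iX_j\}$ is nonzero, and the tilted means satisfy $|\langle X_i\rangle|\le2$.*

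*Proof.* We use induction on $p$, starting from $p=0$. Fix $i$, and let $Z(s)$ be the expectation with $X_i$ replaced by $s\in[-1,1]$. The other variables then have fields $z_j+s\theta_{ij}$ and still satisfy the hypothesis. Hence $Z(s)\ne0$, and
$$|Z'(s)/Z(s)|\le|z_i|+2\sum_j|\theta_{ij}|\le1 .$$
So $Z(1)/Z(-1)=e^{2w}$ with $|w|\le1$. With $\pi_\pm=\pi(X_i=\pm1)$, the number $Z$ is a nonzero multiple of $\pi_+e^w+\pi_-e^{-w}$. The real part of this sum is at least $\cos(1)\,(\pi_+|e^w|+\pi_-|e^{-w}|)$. Since $\cos1>1/2$, both claims follow. ∎

**Lemma 3.** *There is an absolute $\rho_0>0$ such that, for $\|m\|_\infty\le0.9$ and $|||C|||<\rho_0$, the series $\sum_r\Theta_r(m,C)$ converges to $\Theta(m,C)$, and $|||\Theta_r|||\le\frac14(|||C|||/\rho_0)^r$. Also, every model of width at most $\beta\le1/4$ has $|||C|||\le32\beta$.*

*Proof.* Let $\pi$ be the product distribution with means $m$. Let $\Psi(z,\theta)$ consist of $\langle X\rangle-m$ and the off-diagonal tilted covariances.

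Suppose $\|(z,\theta)\|_*\le1/4$. For any $u$ with $\|u\|_\infty\le1$, Lemma 2 and Cauchy's estimate bound the derivative of $\langle X_i\rangle$ in the field direction $u$ by 8. Thus each row of the tilted covariance has $\ell_1$ norm at most 8, and $\|\Psi\|_*\le11$. The covariance bound holds for every product distribution $\pi$, and the off-diagonal covariances vanish at $\theta=0$. The Schwarz lemma now gives the last claim.

We have $\Psi(0)=0$, and the derivative at 0 is
$$\mathcal L(z,\theta)=\Big(\nu_i\big(z_i+\textstyle\sum_j\theta_{ij}m_j\big),\ \nu_i\nu_j\theta_{ij}\Big).$$
Since $\nu_i\ge0.19$, the norm of $\mathcal L^{-1}$ is bounded by an absolute constant. Cauchy's estimate and the Schwarz lemma give $\|D\Psi(x)-\mathcal L\|\le K\|x\|_*$ for $\|x\|_*\le1/8$, with $K$ absolute.

Consequently, for $\|y\|_*$ below an absolute $\rho_0$, the map $x\mapsto x+\mathcal L^{-1}(y-\Psi(x))$ is a contraction of a fixed ball of radius at most $1/8$. Its fixed point is holomorphic in $y$, and is real for real $y$. At a real point $y=(0,C)$, it defines an Ising model with moments $(m,C)$. Its coupling part is therefore $\Theta(m,C)$. Cauchy's estimate bounds the homogeneous parts. ∎

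**Lemma 4.** *For $i\ne j$, the entry $[\Theta_r]_{ij}$ is a finite linear combination, independent of $p$, of sums*
$$\sum_{\substack{\varphi\text{ injective}\\ \varphi(1)=i,\ \varphi(2)=j}}\ \prod_{u}f_u(m_{\varphi(u)})\prod_{uv\in D}C_{\varphi(u)\varphi(v)}.\tag{3}$$
*Here $D$ is a multigraph with $r$ edges and two roots $1,2$, and each $f_u(x)$ is a polynomial in $x$ and $1/(1-x^2)$. After any one edge of $D$ is deleted, every vertex is still connected to a root. At $m=0$, only patterns for which $D$ plus the edge $12$ is even are needed.*

*Proof.* Identify each monomial in $C$ with a multigraph $D$, and let $w_D(m)$ be its coefficient in $\Theta_{ij}$.

If $C$ is block diagonal, uniqueness shows that the model is the product of the models for the blocks. Setting all other covariances to zero then shows that $w_D$ depends only on $i$, $j$ and the variables touched by $D$, and not on $p$. It is also equivariant under relabeling. The Taylor coefficients of $\Psi$ are polynomials in $m$, and formal inversion uses only $\mathcal L^{-1}$. Hence $w_D$ is a polynomial in the $m_u$ and $1/\nu_u$. Grouping monomials by rooted isomorphism type gives (3).

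Next let $A$ be a nonempty set of non-root vertices touched by $D$, and consider matrices $C$ that are block diagonal for $(A,A^c)$. On these matrices, $\Theta_{ij}$ does not depend on the $A$ block. So $w_D=0$ if no edge of $D$ leaves $A$.

On the same matrices, $\Theta_{ab}=0$ for $a\in A$ and $b\notin A$. At fixed $m$, the map $\Theta$ is a gradient in $C$, so
$$\frac{\partial\Theta_{ij}}{\partial C_{ab}}=\frac{\partial\Theta_{ab}}{\partial C_{ij}}=0$$
there. Hence $w_D=0$ also if exactly one edge leaves $A$. This proves the connectivity claim.

At $m=0$, reversing a variable reverses its row and column in both $C$ and $\Theta$. This forces all degrees of $D+ij$ to be even. ∎

## C Proof of Corollary 1 and Proposition 1

Take $H$ and $e_0$ from Lemma 1, and write $d_v$ for the degrees. Let $\kappa_d=(\log\cosh)^{(d)}(h)$ be the $d$th cumulant of one spin in field $h$. We need $\kappa_{d_v}\ne0$ for every $v$. Each $\kappa_d$ is a nonzero polynomial in $\tanh h$, so some $h\in(0,1)$ works. Without fields, every $d_v$ is even, and $h=0$ works because all odd Taylor coefficients of $\tanh$ are nonzero.

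Let $I_v$ be a copy of $F_v$ for every $v$, and put $Y_{v,e}=\sum_aa_eX_{v,a}$. Consider the model with exponent
$$h\sum_{v,a}X_{v,a}+t\sum_{e=uv\ne e_0}Y_{u,e}Y_{v,e}+sQ.\tag{4}$$
An element $g$ multiplies $Y_{v,e}$ by $g_{v,e}$, and preserves $Q$ if $e_0\notin\partial g$. Thus (C-Gauge) holds.

Let $\mathbb E_0$ denote expectation at $s=t=0$. Condition (C-Cancel) is the equation $\Phi(s,t)=0$, where
$$\Phi(s,t)=\mathbb E_0\Big[WW'\exp\Big\{t\sum_{e=uv\ne e_0}Y_{u,e}Y_{v,e}+sQ\Big\}\Big].$$
We have $Q=(WW'+SS')/2$, where $S$ and $S'$ are the sums of the spins in the two terminal sets. By symmetry, $\mathbb E_0W=\mathbb E_0[WS]=0$. Therefore
$$\Phi(0,0)=0,\qquad\partial_s\Phi(0,0)=\tfrac12\mathbb E_0[W^2]\,\mathbb E_0[W'^2]>0 .$$

Now expand $\Phi(0,t)$ in $t$. Each term is a multiple of $\prod_v\mathbb E_0\prod_{e\in E(v)}Y_{v,e}^{n_e}$, with $n_{e_0}=1$. By invariance under $F_v$, the factor at $v$ vanishes unless all its exponents have the same parity. Since $H$ is connected, every $n_e$ must be odd. The lowest term therefore has all $n_e=1$.

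For nonempty $D\subseteq E(v)$, the joint cumulant of $(Y_{v,e})_{e\in D}$ is $\kappa_{|D|}\sum_{a\in F_v}\prod_{e\in D}a_e$. This vanishes unless $D=E(v)$. The moment–cumulant formula gives
$$\Phi(0,t)=t^{|E|-1}\prod_v2^{d_v-1}\kappa_{d_v}+O(t^{|E|}).$$
By the implicit function theorem, $\Phi(s(t),t)=0$ for a function $s(t)=\gamma t^{|E|-1}+O(t^{|E|})$ with $\gamma\ne0$.

Set $t=t_0\beta$, with $t_0$ small depending only on $k$. The width is then at most $\beta$. Every nonzero coupling is $s(t)$ or an integer multiple of $t$, and Theorem 1 gives the tie. There are $\sum_v2^{d_v-1}$ variables, which is 16 or 32 when $k=3$. To reach larger $p$, add isolated variables with field $h$ to a non-terminal $I_v$, with trivial action. This proves Corollary 1.

For Proposition 1, expand the error $\mathcal B(\mu(h,tJ))-tJ$ in powers of $t$. The coefficients are analytic in $(h,J)$. If those of order at most $\tau_k-1$ all vanished identically, the error along the family (4) would be $O(t^{\tau_k})$. But that error is at least $|s(t)|/2$. So one of these coefficients is a nonzero analytic function, and it is nonzero almost everywhere. ∎

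## D Proof of Theorem 2

Let $\beta_0=\min\{1/32,\rho_0/64\}$. Then $\|m\|_\infty\le\tanh(1+\beta)<0.85$, and $|||C|||\le32\beta\le\min\{1,\rho_0/2\}$. Summing the tail in Lemma 3 gives
$$\|\mathcal B_k(\mu)-\theta\|_\infty\le(32\beta/\rho_0)^{\tau_k-1}.$$

**Counting indices.** Möbius inversion over vertex partitions writes (3) as a linear combination of unrestricted sums over quotients $D'$ of $D$. Quotients that merge the roots or create a loop contribute zero, because $i\ne j$ and $C_{uu}=0$.

Each remaining multigraph $D'+12$ has at most $\tau_k-1$ edges. It therefore has a tree decomposition with bags of size at most $k$, one of which contains both roots. Eliminating variables from the leaves toward that bag uses $k$ indices and $O_k(p^k)$ operations. For $k=3$, each elimination is at most a matrix product combined with entrywise products.

Without fields, $D'+12$ is even, because identifying vertices preserves evenness. The same argument then applies with $\tau_k^0$. This proves (A).

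**Stability.** On the set where $\|m\|_\infty\le0.9$ and $|||C|||\le1$, each sum (3) is Lipschitz in the entrywise norm, with a constant independent of $p$. To see this, compare two inputs by changing one factor at a time, and bound the changed factor by its supremum. By Lemma 4, the other edges contain a spanning forest in which each tree has exactly one root. Bound the vertex factors by constants and the non-forest edges by 1. Then sum over the forest from its leaves, using the bound on row sums.

**Sampling.** By Hoeffding's inequality, with probability at least $1-2/p^2$, all empirical first and second moments are within $\delta$ of their means. On this event,
$$\|\widehat m-m\|_\infty\le\delta\le0.05,\qquad\|\widehat C-C\|_\infty\le3\delta .$$
The matrix $\widetilde C=S_{3\delta}(\widehat C)$ then satisfies $|\widetilde C_{ij}|\le|C_{ij}|$ and $\|\widetilde C-C\|_\infty\le6\delta$. So the stability bound applies, and $\|\mathcal B_k(\widehat m,\widetilde C)-\theta\|_\infty\le\lambda_n$ for large enough $K_k$.

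As in Theorem 1 of [1], soft-thresholding sets every non-edge to zero and leaves an error of at most $2\lambda_n$ on each edge. All claims in (B) follow. ∎

## E Proof of Corollary 2

**Construction.** Let $H$ be an expander of treewidth at least $k$, with $|V|$ even and $|V|=O(k)$. Mark any edge $e_0$, so that (C-Base) holds. Call the non-terminal vertices *inner*. Let $G$ be an expander on $[N]$, where $N\ge\log(3|V|)$ and $N=O(\log k)$. We use two kinds of variables.

- For each $e\ne e_0$ and $\ell\in[N]$, there are two spins $X_{e,\ell,\pm1}$. Put $Z_{e,\ell}=(X_{e,\ell,1}-X_{e,\ell,-1})/2\in\{0,\pm1\}$. Assign these spins to $I_v$ for one inner endpoint $v$ of $e$. An element $g$ multiplies their last label by $g_{v,e}$.
- For each vertex $v$ and $a\in F_v$, there are spins $X_{v,\ell,a}$ in $I_v$, and $F_v$ acts on $a$. Here $\ell\in[N]$ for inner $v$, and $\ell=1$ for terminals.

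There are at most $12|V|N=O(k\log k)$ variables. Let $L$ exceed a sufficiently large absolute constant, and put $J=130L/\eta$. The exponent of the model is
$$J\sum_{e\ne e_0}\sum_{\ell\ell'\in G}Z_{e,\ell}Z_{e,\ell'}+L\sum_{v,\ell,a}X_{v,\ell,a}\sum_{e\in E(v)\setminus\{e_0\}}a_eZ_{e,\ell}+sQ .$$
This is a zero-field Ising model of degree at most 24, and it satisfies (C-Gauge). It remains to choose $s$.

First set $s=0$ and sum out the vertex spins. Besides the $J$ interaction, the law of $Z$ has a factor 2 for each zero coordinate. For each pair $(v,\ell)$, it also has a factor
$$\psi_{v,\ell}=\prod_{a\in F_v}\cosh\Big(L\sum_{e\in E(v)\setminus\{e_0\}}a_eZ_{e,\ell}\Big)\in[1,e^{32L}].$$
Suppose $v$ is inner and its four inputs are nonzero. Then $\psi_{v,\ell}$ equals $\cosh^2(4L)$ if their product is $+1$, and $\cosh^8(2L)$ if it is $-1$. The second value is at least $e^{7L}$ times the first.

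**Step 1: each block is ordered.** Let $\sigma_e$ be the sign of $\sum_\ell Z_{e,\ell}$, with ties resolved as $+1$. Put $D_e=\{\ell:Z_{e,\ell}\ne\sigma_e\}$ and $\xi=3e^{-L}$. We claim that for each fixed $A\subseteq[N]$,
$$\mathbb P\big(A\text{ is a union of components of }G[D_e]\big)\le\xi^{|A|}.\tag{5}$$

On this event, split $A$ into the sites $A_0$ with value 0 and the sites $A_-$ with value $-\sigma_e$. Reset all of $A$ to $\sigma_e$. This preserves $\sigma_e$, and makes the product on every edge meeting $A$ equal to 1.

At least $2|A_0|$ edges meet $A_0$. Since $|A_-|\le N/2$, at least $\eta|A_-|$ edges leave $A_-$. All these edges previously had product at most 0. So the $J$ term increases by at least $J\eta|A|/2=65L|A|$. The $\psi$ factors decrease by a factor of at most $e^{64L|A|}$. The possible old values on $A$, counted with the factor 2 for zeros, have total weight at most $3^{|A|}$. This proves (5).

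At most $16^r$ connected sets of size $r$ contain a given site. Hence
$$\mathbb P(1\in D_e)\le32\xi,\qquad\mathbb P(|D_e|\ge N/100)\le(2\xi^{1/100})^N\le e^{-LN/200}.$$

**Step 2: the parity constraints hold.** Fix an inner vertex $v$. Consider the event that $\prod_{e\in E(v)}\sigma_e=+1$ and that $|D_e|<N/100$ for all four edges at $v$.

Take a shortest path from $v$ to the set of terminals, and reverse the whole block $Z_{e,\cdot}$ for every edge $e$ on it. This involution preserves the $J$ term and the zeros. It preserves $\psi$ at interior vertices of the path, where two inputs are reversed. It also preserves $\psi$ at the terminal, where the three relevant coordinates of $a$ range over all of $\{\pm1\}^3$.

At $v$, at least $0.96N$ layers change their product from $+1$ to $-1$. The weight is therefore multiplied by at least
$$\exp\{(7\cdot0.96-32\cdot0.04)LN\}\ge e^{5LN}.$$
So the event has probability at most $e^{-5LN}$.

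**Step 3: the terminals are correlated.** Suppose that $\prod_{e\in E(v)}\sigma_e=-1$ at every inner vertex. Multiply these identities. Since $|V|-2$ is even, the product of $\sigma_e$ over the six edges joining terminals to inner vertices is $+1$.

Suppose also that $Z_{e,1}=\sigma_e$ on these six edges. Given $Z$, each of the 16 terminal spins then equals the majority of its three inputs $a_e\sigma_e$, except with probability at most $e^{-2L}$. At a terminal, $a_{e_0}$ is the product of the other three coordinates, and
$$\sum_{y\in\{\pm1\}^3}y_1y_2y_3\operatorname{maj}(y)=-4 .$$
If all 16 spins follow their majorities, each of $W,W'$ is $-4$ times the product of its three signs $\sigma_e$. Thus $WW'=16$. A union bound, with $|E|=2|V|$ and $3|V|\le e^N$, gives
$$\mathbb P(WW'\ne16)\le192\xi+3|V|e^{-LN/200}+16e^{-2L}\le e^{-L/500}.$$

**Step 4: cancellation.** Let $\Phi(s)=\mathbb E_{s=0}[WW'e^{sQ}]$. Since $|Q|\le32$ and $|WW'|\le64$,
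$$\Phi(s)\ge8e^{-32|s|}-64e^{-L/500+32|s|}>0\qquad\text{for }|s|\le L/64000 .$$

Write $Q=P_+P'_++P_-P'_-$, where $P_\pm$ and $P'_\pm$ are the sums of the terminal spins whose $e_0$ coordinate is $\pm1$. If $Q=-32$, then $|P_\pm|=4$ and $P'_\pm=-P_\pm$. In that case
$$WW'=-(P_+-P_-)^2\in\{0,-64\},$$
and the value $-64$ is attained. At $s=0$, every configuration of the terminal spins has probability at least $(e^{-6L}/2)^{16}\ge e^{-100L}$. Since $Q$ is an integer,
$$\Phi(-T)\le64e^{31T}-64e^{32T-100L}<0\qquad\text{for }T=101L .$$
Hence $\Phi$ has a root $s\in[-101L,-L/64000]$, and (C-Cancel) holds there.

All nonzero couplings lie between two absolute multiples of $L$ in absolute value. Take $L$ to be a small absolute multiple of $\beta$, so that the width is at most $\beta$. Take $k=\lfloor cp/\log p\rfloor$ with $c$ small, and pad with isolated variables. Theorem 1 completes the proof. ∎

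## F Proof of Corollary 3

For the upper bounds, use Theorem 2(A) when $\beta\le\beta_0$. Otherwise use the zero map, whose bias is at most $\beta$.

For the lower bounds, use Corollary 1 when $\beta\le1$, and Corollary 2 when $\beta\ge\max\{1,\beta_1\}$. Both biases are nondecreasing in $\beta$, so the bound at $\beta=1$ covers the remaining bounded interval. ∎
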